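# Wavelet regression in the sup-norm: a short proof of the optimal rate

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We consider the estimation, in the sup-norm, of a function on $[0,1]$ with Hölder smoothness $\beta$, from $n$ equally spaced observations with Gaussian errors (the notation is fixed in Section 2).

The optimal rate in such problems is $(\log n/n)^{\beta/(2\beta+1)}$. It goes back to Ibragimov and Hasminskii [8] and Stone [13], and the exact constants are due to Korostelev [9] and Donoho [5]. The main theorem of Oudshoorn [12] says that this rate is attained by a linear wavelet estimator, continued towards the endpoints by Taylor polynomials. The proof extends the regression function beyond $[0,1]$ and expands it in wavelets. It relies on Meyer's kernel estimates and on a Bernstein inequality [11]. Bias and noise are each estimated twice, in the interior and at the boundary, and moments are found by integrating tail bounds.

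We know of no other proof for this estimator. The shortest treatments of the rate known to us concern other estimators. For local polynomials, Tsybakov [14, Theorem 1.8] needs an eigenvalue bound for the local design matrices and a discretization of the supremum. Massé and Meiniel [10] add Borell's inequality to obtain probability tending to one. For wavelets on an interval (see Giné and Nickl [6]) one usually takes as given the boundary basis of Cohen, Daubechies and Vial [3] and its characterization of Hölder spaces.

Our aim is to prove Oudshoorn's theorem, for the same estimator, without any of these tools. The idea is to apply the Taylor continuation to each basis function. The continued functions remain bounded and local, and they still reproduce polynomials. The error at any point, near the boundary or not, is then given by a single identity, (5.2). One Gaussian moment turns this identity into both the probability bound and the risk bounds. Polynomial reproduction, the only fact about wavelets that we need, is derived from Rolle's theorem. The restriction $\beta>\frac12$ of [12] turns out to be unnecessary.

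Several ingredients are classical. Comparison with a local Taylor polynomial is the usual argument for quasi-interpolants and kernels (de Boor and Fix [1], Härdle et al. [7, Chapter 8]). Bounding a wavelet sum by its largest coefficient, and a maximum by a moment of order $\log n$, are also standard. That smooth scaling functions reproduce polynomials is well known [2], [11]. Rescaling at a dyadic point is taken from Daubechies [4, Theorem 5.5.1]; Rolle's theorem replaces the induction and the remainder estimate used there.

Section 3 proves polynomial reproduction, Section 4 states the main theorems, and Sections 5.3 and 5.4 prove them. For completeness, Sections 5.1 and 5.2 give the matching lower bound by the known second-moment method (cf. [14, Theorem 2.6] and Venkataramanan and Johnson [15]). The theorems carry the same numbers as in [12]. Our constants are not optimized, and they differ from those in the proofs of [12].

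## 2 The model and definitions

We observe
$$y_i=f(i/n)+\xi_i,\qquad i=1,\dots,n, \tag{2.1}$$
where the $\xi_i$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma>0$. Let $L>0$ and $\beta=m+\alpha$, with $m\ge0$ an integer and $0<\alpha\le1$. The function $f$ belongs to
$$\mathcal F^\beta=\{f\in C^m[0,1]:\ \|f\|+[f]\le L\},\qquad [f]=\sup_{x\ne y}\frac{|f^{(m)}(x)-f^{(m)}(y)|}{|x-y|^\alpha}. \tag{2.2}$$
Here $\|\cdot\|$ is the sup-norm on $[0,1]$, while $\|\cdot\|_\infty$ will be the sup-norm on $\mathbf R$. Put
$$h_n=\Big(\frac{\log n}{n}\Big)^{\frac1{2\beta+1}},\qquad \Phi_n=h_n^\beta,\qquad\text{so that}\qquad nh_n\Phi_n^2=\log n. \tag{2.3}$$

**Definition 2.1** (Stone [13]).

- a) *The rate $\Phi_n$ is a lower rate of convergence if, for some $C_{\rm low}>0$,*
$$\inf_{f_n}\sup_{f\in\mathcal F^\beta}\mathbf P_f\{\|f_n-f\|\ge C_{\rm low}\Phi_n\}\to1,$$
*where $f_n$ ranges over all estimators.*
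- b) *Estimators $f_n$ are $\Phi_n$-rate consistent if, for some $C_{\rm upp}<\infty$,*
$$\sup_{f\in\mathcal F^\beta}\mathbf P_f\{\|f_n-f\|\ge C_{\rm upp}\Phi_n\}\to0.$$
- c) *A lower rate for which such estimators exist is optimal.*

**Theorem 2.2** *The sequence $\Phi_n$ in (2.3) is a lower rate of convergence.*

For a fixed $\gamma>0$, define the risk $R(f_n,f)=\mathbf E_f\big(\Phi_n^{-1}\|f_n-f\|\big)^\gamma$.

**Corollary 2.3** $\displaystyle\liminf_{n\to\infty}\,\inf_{f_n}\sup_{f\in\mathcal F^\beta}R(f_n,f)>0.$

**Remark.** In [12] this corollary and Theorem 4.2 are written with $\lim$. The proofs there bound the lower and the upper limit respectively, and we state the results in that form.

## 3 Wavelets: what is needed

Let $\varphi$ be a real function of class $C^r$, $r=\max(1,m)$, that vanishes outside $[0,S]$, where $S=2N-1$ is a positive integer. Write $\varphi_{j,k}=2^{j/2}\varphi(2^j\cdot-k)$, and let $V_j$ be the closed span of $\{\varphi_{j,k}:k\in\mathbf Z\}$ in $L^2(\mathbf R)$. We assume that the $\varphi_{0,k}$ are orthonormal and that $V_j\subset V_{j+1}$ for all $j$. The scaling functions of [12], in particular sufficiently smooth Daubechies functions, satisfy these conditions.

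For any continuous $g$ on $\mathbf R$ put
$$P_jg(x)=\sum_k\varphi_{j,k}(x)\int g(t)\varphi_{j,k}(t)\,dt.$$
The sum is locally finite, so $P_jg$ is continuous. If moreover $g\in V_j$, then $P_jg=g$ almost everywhere by orthonormality, and hence everywhere.

**Proposition 3.1** *If $j\ge0$ and $p$ is a polynomial of degree at most $m$, then $P_jp=p$.*

**Proof.** It suffices to take $p(t)=t^l$ with $0\le l\le m$. Being nonzero and compactly supported, $\varphi$ is not a polynomial. So $\varphi^{(l)}(a)\ne0$ at some point $a$, which by continuity we may take to be a dyadic rational. Fix $x$ and set
$$g_\epsilon(t)=\varphi(a+\epsilon t),\qquad F(\epsilon)=P_jg_\epsilon(x)-g_\epsilon(x).$$
Only finitely many integrals, over bounded intervals, occur in $F$. Differentiating under them shows that $F\in C^m(\mathbf R)$ and
$$F^{(l)}(0)=\varphi^{(l)}(a)\,\big(P_jp(x)-p(x)\big).$$

For all large integers $s$ the number $2^sa$ is an integer. Then $g_{2^{-s}}$ is an integer translate of $\varphi(2^{-s}\cdot)\in V_{-s}\subset V_0$. It therefore lies in $V_0\subset V_j$, and $F(2^{-s})=0$. Thus the zeros of $F$ accumulate at $0$. By Rolle's theorem so do the zeros of $F',\dots,F^{(l)}$, and hence $F^{(l)}(0)=0$. □

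## 4 The estimator and the main theorems

Choose a bandwidth $h$ and an integer $j$ with
$$h_n/2\le h\le h_n,\qquad S\le2^jh\le2S. \tag{4.1}$$
In [12], $j=\lceil\log_2(S/h_n)\rceil$, and $h$ denotes both $h_n$ and $2^{-j}S$. Either choice satisfies (4.1). From now on $n$ is so large that $\log n\ge2$, $h<\frac12$ and $2^j\le n$. In particular $j\ge0$ and $nh\ge1$.

For $x\in[0,1]$ let $x^*$ be the point of $[h,1-h]$ nearest to $x$. For $g\in C^m(\mathbf R)$ define
$$Tg(x)=\sum_{l=0}^m g^{(l)}(x^*)\frac{(x-x^*)^l}{l!}. \tag{4.2}$$
Thus $Tg=g$ on $[h,1-h]$, and on the two end intervals $Tg$ is the Taylor polynomial of $g$ at $h$ or at $1-h$. The operator $T$ is linear and fixes all polynomials of degree at most $m$. The estimator (4.3) of [12] is
$$f_n^{\rm w}=T\Big(\sum_k\hat c_{j,k}\varphi_{j,k}\Big),\qquad \hat c_{j,k}=\frac1n\sum_{i=1}^n\varphi_{j,k}(i/n)\,y_i. \tag{4.3}$$

The constant $C_0$ below depends only on $\beta$, $L$, $\sigma$ and $\varphi$. Its value is given in (5.3).

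**Theorem 4.1** *For every $\beta>0$ the estimator $f_n^{\rm w}$ is $\Phi_n$-rate consistent. More precisely,*
$$\sup_{f\in\mathcal F^\beta}\mathbf P_f\{\|f_n^{\rm w}-f\|\ge eC_0\Phi_n\}\le\frac1n.$$

**Theorem 4.2** *For every $\gamma>0$,*
$$\limsup_{n\to\infty}\,\sup_{f\in\mathcal F^\beta}R(f_n^{\rm w},f)\le C_0^\gamma<\infty.$$

Together with Theorem 2.2, these show that $\Phi_n$ is the optimal rate and that $f_n^{\rm w}$ attains it.

## 5 Proofs

### 5.1 Proof of Theorem 2.2

Take $K\in C^\infty(\mathbf R)$ vanishing outside $(0,1)$, with $\|K\|_\infty=1$. Let $H$ be its seminorm (2.2), taken over $\mathbf R$. Choose $c>0$ so small that $c(1+H)\le L$ and $2c^2/\sigma^2<1/(2\beta+1)$. The functions
$$g_k(x)=c\,\Phi_nK(x/h_n-k),\qquad 0\le k<J=\lfloor1/h_n\rfloor,$$
satisfy $\|g_k\|\le c$ and $[g_k]\le cH$, so they belong to $\mathcal F^\beta$. Any two of them are at distance $c\Phi_n$.

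For any estimator $f_n$, the events $E_k=\{\|f_n-g_k\|<c\Phi_n/2\}$ are therefore disjoint. Hence some $k$ has $\mathbf P_0(E_k)\le1/J$, where $\mathbf P_0$ is the law of the data for $f=0$. The function $g_k$ is nonzero at no more than $nh_n+1\le2nh_n$ design points. By (2.3), the Gaussian likelihood ratio $\Lambda=d\mathbf P_{g_k}/d\mathbf P_0$ satisfies
$$\mathbf E_0\Lambda^2=\exp\Big\{\sigma^{-2}\sum_{i=1}^n g_k(i/n)^2\Big\}\le n^{2c^2/\sigma^2}.$$
The Cauchy–Schwarz inequality now gives
$$\mathbf P_{g_k}(E_k)^2\le\mathbf P_0(E_k)\,\mathbf E_0\Lambda^2\le n^{2c^2/\sigma^2}/J.$$
This bound does not depend on $f_n$. It tends to $0$ because $J\sim(n/\log n)^{1/(2\beta+1)}$. The theorem follows with $C_{\rm low}=c/2$. □

### 5.2 Proof of Corollary 2.3

Combine Theorem 2.2 with $R(f_n,f)\ge C_{\rm low}^\gamma\,\mathbf P_f\{\|f_n-f\|\ge C_{\rm low}\Phi_n\}$. □

### 5.3 Proof of Theorem 4.1

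Put
$$M=\max_{0\le l\le r}\|\varphi^{(l)}\|_\infty,\qquad A=SMe^{2S},\qquad B=4S^2M.$$
The polynomials of degree at most $m$ form a finite-dimensional space, so there is a constant $\kappa=\kappa(m)$ with $\|p'\|\le\kappa\|p\|$ for all of them. Write
$$u_k(t)=2^j\varphi(2^jt-k),\qquad Q(g)=\frac1n\sum_{i=1}^ng(i/n),\qquad \nu_k=\frac1n\sum_{i=1}^nu_k(i/n)\,\xi_i.$$
The function $u_k$ vanishes outside $I_k=[2^{-j}k,\,2^{-j}(k+S)]$. By (4.1) this interval has length at most $h$, and
$$|u_k|\le B/h,\qquad |u_k'|\le B/h^2,\qquad \#\{i:i/n\in I_k\}\le nh+1\le2nh. \tag{5.1}$$

**Lemma 5.1** *For every $f\in\mathcal F^\beta$ and all values of $\xi_1,\dots,\xi_n$,*
$$\|f_n^{\rm w}-f\|\le A\Big(\max_{0\le k<2^j}|\nu_k|+2^{\beta+1}BLh^\beta+\frac{(\kappa+1)BL}{nh}\Big).$$

**Proof.** Fix $x\in[0,1]$ and let $p$ be the Taylor polynomial of $f$ at $x$ of degree $m$. Taylor's formula gives $|f(t)-p(t)|\le[f]\,|t-x|^\beta$ for $t\in[0,1]$. In particular $\|p\|\le\|f\|+[f]\le L$. Define the weights
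$$w_k=2^{-j/2}\,T\varphi_{j,k}(x)=\sum_{l=0}^m\varphi^{(l)}(2^jx^*-k)\frac{\big(2^j(x-x^*)\big)^l}{l!}.$$
By (4.3) and by Proposition 3.1, respectively,
$$f_n^{\rm w}(x)=\sum_kw_k\big(\nu_k+Q(fu_k)\big),\qquad f(x)=Tp(x)=TP_jp(x)=\sum_kw_k\int pu_k.$$
Subtracting, we obtain
$$f_n^{\rm w}(x)-f(x)=\sum_kw_k\Big\{\nu_k+Q\big((f-p)u_k\big)+\Big(Q(pu_k)-\int pu_k\Big)\Big\}. \tag{5.2}$$

Since $2^j|x-x^*|\le2S$, we have $|w_k|\le Me^{2S}$. Also $w_k=0$ unless $0<2^jx^*-k<S$, which leaves at most $S$ indices. Hence $\sum_k|w_k|\le A$. For each of these indices $x^*\in I_k$, so
$$I_k\subset[x^*-h,\,x^*+h]\subset[0,1]\cap[x-2h,\,x+2h].$$
In particular $0\le k<2^j$, which accounts for the first term in the braces. For the second term, (5.1) gives
$$\big|Q\big((f-p)u_k\big)\big|\le\frac{2nh}{n}\cdot L(2h)^\beta\cdot\frac Bh=2^{\beta+1}BLh^\beta.$$
The third term is the error of a Riemann sum. On each cell $[\frac{i-1}n,\frac in]$ the oscillation of $pu_k$ is at most the integral of $|(pu_k)'|$ over the cell. Therefore
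$$\Big|Q(pu_k)-\int pu_k\Big|\le\frac1n\int_{I_k}|(pu_k)'|\le\frac hn\Big(\frac{\kappa LB}{h}+\frac{LB}{h^2}\Big)\le\frac{(\kappa+1)BL}{nh}.\qquad\square$$

To finish the proof of the theorem, let $q=\log n\ge2$. By (2.3) and (4.1),
$$h^\beta\le\Phi_n,\qquad \frac1{nh}\le\frac{2\Phi_n^2}{q}\le\Phi_n.$$
Each $\nu_k$ is a centred normal variable, and by (5.1) its variance is at most $2B^2\sigma^2/(nh)\le(2B\sigma\Phi_n)^2/q$.

A standard normal variable $Z$ satisfies $(\mathbf E|Z|^q)^{1/q}\le\sqrt q$, since for $d=\lceil q/2\rceil\le q$ we have $\mathbf EZ^{2d}=1\cdot3\cdots(2d-1)\le d^d$. As $2^j\le n=e^q$, it follows that
$$\mathbf E\max_{0\le k<2^j}|\nu_k|^q\le\sum_{0\le k<2^j}\mathbf E|\nu_k|^q\le(2eB\sigma\Phi_n)^q.$$
Lemma 5.1 and Minkowski's inequality now give, for every $f\in\mathcal F^\beta$,
$$\big(\mathbf E_f\|f_n^{\rm w}-f\|^q\big)^{1/q}\le C_0\Phi_n,\qquad C_0=AB\big(2e\sigma+(2^{\beta+1}+\kappa+1)L\big). \tag{5.3}$$
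By Markov's inequality, $\mathbf P_f\{\|f_n^{\rm w}-f\|\ge eC_0\Phi_n\}\le e^{-q}=1/n$. □

### 5.4 Proof of Theorem 4.2

As soon as $q=\log n\ge\gamma$, Jensen's inequality and (5.3) give $R(f_n^{\rm w},f)\le C_0^\gamma$ for every $f\in\mathcal F^\beta$. □

## References

[1] de Boor, C. and Fix, G.J. (1973). Spline approximation by quasiinterpolants. *J. Approx. Theory*, **8**, 19–45.

[2] Cavaretta, A.S., Dahmen, W. and Micchelli, C.A. (1991). Stationary subdivision. *Mem. Amer. Math. Soc.*, **93**, no. 453.

[3] Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.*, **1**, 54–81.

[4] Daubechies, I. (1992). *Ten Lectures on Wavelets.* SIAM.

[5] Donoho, D.L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields*, **99**, 145–170.

[6] Giné, E. and Nickl, R. (2016). *Mathematical Foundations of Infinite-Dimensional Statistical Models.* Cambridge University Press.

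[7] Härdle, W., Kerkyacharian, G., Picard, D. and Tsybakov, A. (1998). *Wavelets, Approximation, and Statistical Applications.* Lecture Notes in Statistics 129, Springer.

[8] Ibragimov, I.A. and Hasminskii, R.Z. (1982). Bounds for the risks of non-parametric regression estimates. *Theory Probab. Appl.*, **27**, 84–99.

[9] Korostelev, A.P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.*, **38**, 737–743.

[10] Massé, P.-Y. and Meiniel, W. (2012). Adaptive confidence bands in the nonparametric fixed design regression model. arXiv:1207.3975.

[11] Meyer, Y. (1992). *Wavelets and Operators.* Cambridge University Press.

[12] Oudshoorn, C.G.M. (1997). Wavelets-based non-parametric regression: optimal rate in the sup-norm. Manuscript dated March 5, 1997.

[13] Stone, C.J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, **10**, 1040–1053.

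[14] Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation.* Springer.

[15] Venkataramanan, R. and Johnson, O. (2018). A strong converse bound for multiple hypothesis testing, with applications to high-dimensional estimation. arXiv:1706.04410.
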